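# MINIMAL NUMBER OF OUTER STEPS IN INEXACT EIGENVALUE ITERATIONS WITH WORST-CASE SOLVER ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Notay's analysis of inexact Rayleigh quotient iteration shows that the smallest eigenvalue of a Hermitian positive definite pencil can be computed to accuracy $e^{-L}$ with $O(L)$ inner iterations and about $\log_3L$ outer steps. We determine how far the number of outer steps can be reduced. The relative gap is fixed, the initial vector is sufficiently accurate, and the dimension is unrestricted. Each inner iteration is a linear solve with an arbitrary error of prescribed relative size. We consider deterministic methods that build their right-hand sides from earlier vectors and that use no new inner products within an outer step, except for projections.

With $R$ outer steps, $O(L^{1+1/(2^R-1)})$ solves suffice, and this is optimal up to a factor $O((\log L)^{1/(2^R-1)})$. Consequently, $\log_2\log L+O(1)$ outer steps are necessary and sufficient for the cost to remain proportional to $L$. The lower bound applies to the Jacobi–Davidson method with full subspace acceleration when the inner solver is specified only by its tolerances.

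**Key words.** eigenvalue, inexact Rayleigh quotient iteration, Jacobi–Davidson, inner–outer iteration, lower bound

**AMS subject classifications.** 65F15, 65F10, 65Y20

## 1. Introduction

Inner–outer methods for the smallest eigenvalue $\lambda_1$ of a Hermitian positive definite pencil $A-\lambda B$ alternate between two tasks. The inner iteration approximately solves a linear problem. The outer step evaluates a new Rayleigh quotient and sets up the next linear problem.

Notay [7] gave a sharp bound for one outer step of inexact Rayleigh quotient iteration (RQI), valid for any error of a given relative size. Applying it to the Jacobi–Davidson (JD) method, he concluded that an eigenpair costs about as much as a linear system, the main difference being that the linear solver has to be restarted. His bound gives accuracy $e^{-L}$ with $O(L)$ inner iterations and $\log_3L+O(1)$ outer steps. For RQI itself, the second count cannot be lowered even with exact solves.

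This leaves open whether the restarts are required by the problem or only by the method. Iterative refinement solves a linear system with $O(L)$ inexact solves and no inner product. Inverse iteration does the same for the eigenvector if the solves are exact. One might therefore hope that a bounded number of Rayleigh quotients is always enough.

We show that this fails once the solves may carry arbitrary errors of a fixed relative size, however small. For the deterministic methods defined in section 2, with a fixed relative gap and a good initial vector, the worst-case number of solves with $R=1,2,3,\dots$ outer steps is
$$L^2,\quad L^{4/3},\quad L^{8/7},\quad\dots,$$
up to logarithmic factors. A cost $O(L)$ is possible if and only if $R\ge\log_2\log L-O(1)$. Thus the number of restarts must grow, but it can be exponentially smaller than cubic convergence suggests.

Earlier work provides upper bounds. Preconditioned inverse iteration [4] converges linearly with one Rayleigh quotient per solve. Ge et al. [1] observe that an inverse power method with accurate solves costs $O(L^2)$, and they obtain $O(L)$ by a warm start that uses a Rayleigh quotient at every step. Our case $R=1$ shows that the quadratic cost is unavoidable, up to a logarithm, without new inner products. Vecharynski, Yang, and Pask [9] reduce the frequency of Rayleigh–Ritz projections, and Kodali, Ramakrishnan, and Motamarri [5] design Chebyshev filters that tolerate inexact products between two such projections. We are not aware of an earlier lower bound relating accuracy, solves, and outer steps, or of a method that reaches cost $O(L)$ with $o(\log L)$ outer steps under these errors.

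Our lower bound follows the resisting oracle principle of Nemirovsky and Yudin [6]. The idea of placing each solver error in a new direction appears in the work of Knyazev and Lashuk [3] on variable preconditioning. The repeated square roots have a counterpart in Valiant's analysis of parallel maximum finding [8]. The main step here is to show that a fixed network of inexact solves can resolve only a few eigenvalue locations (Lemma 3.2).

Section 2 defines the methods and states the result. The lower bound is proved in section 3 and the upper bound in section 4. Section 5 treats the JD method.

**Notation.** The matrices $A$ and $B$ are Hermitian positive definite, and $(\mathbf x,\mathbf y)=\mathbf x^*\mathbf y$. The pencil has eigenvalues $\lambda_1<\lambda_2\le\cdots$, and $\mathbf u_1$ is an eigenvector for $\lambda_1$ with $\|\mathbf u_1\|_A=1$. Logarithms are natural unless a base is shown.

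## 2. Cost of inner–outer iterations

Fix $g\in(0,1)$ and assume that
$$1-\lambda_1/\lambda_2\ge g.\tag{2.1}$$
We measure the error in a nonzero vector $\mathbf u$ by
$$\operatorname{err}(\mathbf u)=1-\frac{\lambda_1}{\theta},\qquad\theta=\frac{(\mathbf u,A\mathbf u)}{(\mathbf u,B\mathbf u)}.$$
Let $\varphi$ be the angle between $\mathbf u$ and $\mathbf u_1$ in the $A$-inner product. An eigenvector expansion gives $\lambda_1/\theta=\cos^2\varphi+t\sin^2\varphi$ with $0<t\le1-g$. Hence
$$g\sin^2\varphi\le\operatorname{err}(\mathbf u)\le\sin^2\varphi.\tag{2.2}$$

We first recall the result of [7, Theorem 3.2 and (4.3)]. Suppose that $\beta=(\theta-\lambda_1)/(\lambda_2-\theta)\in[0,1)$ and that the JD correction equation is solved with relative energy error at most $\gamma'\le1$. Then the next value of $\beta$ is at most
$$\Big(\frac{\beta+\gamma'}{1+\beta\gamma'}\Big)^2\beta.\tag{2.3}$$
Taking $\gamma'$ equal to a known bound $\bar\beta$ on $\beta$ gives the new bound $4\bar\beta^3$. Since the inner cost is $O(1+\log(1/\gamma'))$, this yields the counts quoted in the introduction.

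To compare different methods, we fix $\gamma\in(0,1)$ and use the following unit of work. Given $\mathbf x$ and $\mathbf y$, a *$\gamma$-solve* returns any vector $\mathbf v$ such that
$$\|\mathbf v-\mathbf z\|_A\le\gamma\|\mathbf z\|_A,\qquad\text{where}\quad A\mathbf z=A\mathbf x+B\mathbf y.\tag{2.4}$$
One application of a suitably scaled preconditioner for $A$ is an example. The residual of $\mathbf v$ is $A(\mathbf x-\mathbf v)+B\mathbf y$, so $k$ such solves give relative accuracy $\gamma^k$ by iterative refinement.

**DEFINITION 2.1.** *An $(N,R)$-method is a deterministic procedure that starts from $\mathbf v_0=\mathbf u_0$ and computes at most $N$ vectors $\mathbf v_1,\mathbf v_2,\dots$, where $\mathbf v_i$ is returned by a $\gamma$-solve with*
$$\mathbf x_i=\sum_{l<i}a_{il}\mathbf v_l,\qquad\mathbf y_i=\sum_{l<i}b_{il}\mathbf v_l.$$
*The solves are divided into at most $R$ nonempty consecutive groups, called outer steps. During a step, an index is old if its vector was available before the step, and new otherwise.*

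*At the start of a step, the method receives $(\mathbf v_k,A\mathbf v_l)$ and $(\mathbf v_k,B\mathbf v_l)$ for all old $k,l$. From these numbers it decides, in an arbitrary way, whether to stop and how many solves to perform. For each new $i$, it also fixes*

*(a) the values of $a_{il}$ and $b_{il}$ for new $l$;*

*(b) for old $l$, affine functions that give $a_{il}$ and $b_{il}$ in terms of the numbers $(\mathbf v_k,A\mathbf v_{k'})$ and $(\mathbf v_k,B\mathbf v_{k'})$, with $k$ old and $k'<i$ new.*

*The output is any nonzero linear combination of the $\mathbf v_i$.*

This follows the polynomial description of preconditioned eigensolvers in [2], with a variable preconditioner and limited adaptivity. Memory and work on scalars are free. Item (b) admits the projections used in JD inner iterations. The method may depend on $N$, $R$, $\gamma$, $g$, and a bound $\varepsilon_0$ on the initial error.

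We say that a method *guarantees* $\varepsilon$ if its output has error at most $\varepsilon$ for every pencil satisfying (2.1), of any dimension, every $\mathbf u_0$ with $\operatorname{err}(\mathbf u_0)\le\varepsilon_0$, and all solves satisfying (2.4).

**THEOREM 2.2.** *Let $\gamma,g\in(0,1)$. There are $c,C>0$, depending only on $\gamma$ and $g$, with the following property. Let $0<\varepsilon_0\le g^3/1024$ and $L_0=\log(1/\varepsilon_0)$, and let $N\ge L_0$ and $R\ge1$ be integers.*

*(i) If an $(N,R)$-method guarantees $e^{-L}$, then*
$$L\le CN\Big(\frac{L_0+\log N}{N}\Big)^{2^{-R}}.$$

*(ii) Some $(N,R)$-method guarantees $e^{-L}$ with*
$$L\ge cN\Big(\frac{L_0}{N}\Big)^{2^{-R}}.$$
*It evaluates one Rayleigh quotient per outer step and no other inner product.*

**COROLLARY 2.3.** *Fix $\gamma,g,\varepsilon_0$ as above. Let $N_R(L)$ be the least $N$ for which an $(N,R)$-method guarantees $e^{-L}$. There are $c',C'>0$ such that, for all sufficiently large $L$ and all $R\ge1$,*
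$$c'L\Big(\frac{L}{\log L}\Big)^{1/(2^R-1)}\le N_R(L)\le C'L^{1+1/(2^R-1)}.\tag{2.5}$$
*In particular, for $R=R(L)$, one has $N_R(L)=O(L)$ if and only if $R\ge\log_2\log L-O(1)$.*

*Proof.* The exponent $1/(1-2^{-R})=1+1/(2^R-1)$ lies in $(1,2]$, so (ii) gives the upper bound with a constant independent of $R$. In particular, $\log N_R(L)=O(\log L)$. Part (i) with $N=\lceil L_0\rceil$ shows that $N_R(L)>L_0$ for large $L$. Part (i) with $N=N_R(L)$ then gives the lower bound. Finally, either side of (2.5) is $O(L)$ exactly when $(\log L)/2^R$ is bounded. $\square$

## 3. A lower bound for all methods

We prove Theorem 2.2(i) by constructing a pencil for a given method. After each outer step, we move $\lambda_1$ without changing anything the method has computed. We then choose the new position of $\lambda_1$ so that the coefficients already selected for the next step are poorly suited to it.

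**The pencils and the solver.** Put
$$h=(1-g)/10,\qquad s=(g\varepsilon_0/2)^{1/2}.$$
Let $\mathcal K$ have the orthonormal basis $\mathbf e_{k,\nu}$, $0\le k,\nu\le N$. The vectors with a given $k$ span *chain $k$*. Define
$$S\mathbf e_{k,0}=0,\qquad S\mathbf e_{k,\nu}=\mathbf e_{k,\nu-1}\quad(\nu\ge1),\qquad H=h(3I+S+S^*).$$
The spectrum of $H$ lies in $(h,5h)$.

The pencil acts on $\mathbb C\oplus\mathcal K\oplus\dots\oplus\mathcal K$, with $N+1$ copies of $\mathcal K$ numbered from $1$. Let $\mathbf o$ be the unit vector in the first summand, and let $J\mathbf f=(0,\mathbf f,\dots,\mathbf f)/\sqrt{N+1}$. Set
$$A=I,\qquad B_0=1\oplus H\oplus\dots\oplus H,\qquad\mathbf u_0=\mathbf o+sJ\mathbf e_{0,0}.$$
We call $B=B_0+F$ *admissible* if $F$ is positive semidefinite, $\|F\|\le5h$, and $F$ vanishes on $\mathbf u_0$ and on the last copy of $\mathcal K$.

For an admissible $B$, the largest eigenvalue $\mu=1/\lambda_1$ lies in $[1,3/2]$, and all others lie in $(0,1-g]$. Thus (2.1) holds. To check the initial error, let $\mu_0=(\mathbf u_0,B\mathbf u_0)/\|\mathbf u_0\|^2$. Then $\mu_0\ge1-s^2\ge1-g/2$, and
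$$\|(B-\mu_0I)\mathbf u_0\|\le\|(B-I)\mathbf u_0\|\le s.$$
Since $(B-\mu I)(B-(1-g)I)$ is positive semidefinite, we obtain Temple's inequality $(\mu-\mu_0)(\mu_0-1+g)\le s^2$. Hence $\operatorname{err}(\mathbf u_0)\le\mu-\mu_0\le\varepsilon_0$.

Put $\boldsymbol\phi_0=\mathbf u_0/s$ and $\boldsymbol\phi_k=J\mathbf e_{k,0}$ for $k\ge1$. The $i$th solve returns
$$\mathbf v_i=\mathbf z_i+\gamma D_i\boldsymbol\phi_i,\qquad\mathbf z_i=\mathbf x_i+B\mathbf y_i,\qquad D_i=\|\mathbf z_i\|,\tag{3.1}$$
which complies with (2.4).

We represent these vectors in $\mathcal K$. Define polynomials by $U_{-1}=0$, $U_0=1$, and $U_{\nu+1}(x)=(x/h-3)U_\nu(x)-U_{\nu-1}(x)$. Let $\Phi$ be the linear map with
$$\Phi\mathbf e_{k,\nu}=U_\nu(B)\boldsymbol\phi_k.$$
With the coefficients actually used by the method, put
$$\mathbf p_0=s\mathbf e_{0,0},\qquad\mathbf p_i=\sum_{l<i}(a_{il}I+b_{il}H)\mathbf p_l+\gamma D_i\mathbf e_{i,0}.\tag{3.2}$$
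Finally, define $\zeta\in(0,1)$ and $K$ by
$$h(3+\zeta+\zeta^{-1})=\mu,\qquad K=3(N+1)^3/s.\tag{3.3}$$
Note that $\zeta\ge h/\mu\ge h/2$.

**LEMMA 3.1.** *Let $B$ be admissible. Then $\mathbf v_i=\Phi\mathbf p_i$, and $\operatorname{span}\{\mathbf p_0,\dots,\mathbf p_i\}$ is invariant under $S$. Moreover, for all $\mathbf f\in\mathcal K$, $t\in\mathbb C$, and $\nu\ge0$,*
$$\|\mathbf f\|\le\sqrt{N+1}\,\|\Phi\mathbf f-t\mathbf u_1\|,\tag{3.4}$$
$$\|\Phi S^\nu\mathbf f-\zeta^\nu t\mathbf u_1\|\le K\|\Phi\mathbf f-t\mathbf u_1\|.\tag{3.5}$$

*Proof.* The vector $\mathbf p_l$ involves only $\mathbf e_{k,\nu}$ with $k,\nu\le l$. On the span of the $\mathbf e_{k,\nu}$ with $\nu<N$, one has
$$\Phi H=B\Phi,\qquad SH=h(I+3S+S^2).$$
The first two assertions follow from (3.2) by induction.

On any copy where $F$ vanishes, $B$ acts as $H$. There $\mathbf u_1$ has component zero, and $\Phi\mathbf f$ has component $\mathbf f/\sqrt{N+1}$, because $U_\nu(H)\mathbf e_{k,0}=\mathbf e_{k,\nu}$. The last copy thus gives (3.4).

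For each eigenvalue $x$ of $B$, choose a root $z(x)$ of $h(3+z+z^{-1})=x$ with $|z(x)|\le1$. The normal matrix $Z=z(B)$ satisfies $\|Z\|\le1$ and $Z\mathbf u_1=\zeta\mathbf u_1$. The recurrence gives $U_\nu-zU_{\nu+1}=z(U_{\nu-1}-zU_\nu)$, whence $U_{\nu-1}-zU_\nu=-z^{\nu+1}$. Therefore
$$\Phi S=Z\Phi-\Psi,\qquad\text{where}\quad\Psi\mathbf e_{k,\nu}=Z^{\nu+1}\boldsymbol\phi_k.$$
Since $\|\boldsymbol\phi_k\|\le2/s$, the Frobenius norm of $\Psi$ is at most $2(N+1)/s$. Now
$$\Phi S^\nu\mathbf f-\zeta^\nu t\mathbf u_1=Z^\nu(\Phi\mathbf f-t\mathbf u_1)-\sum_{l=0}^{\nu-1}Z^{\nu-1-l}\Psi S^l\mathbf f.$$
The sum has at most $N+1$ nonzero terms because $S^{N+1}=0$. Thus (3.5) follows from (3.4). $\square$

Taking $\nu=N+1$ and $t=1$ in (3.5) gives a bound that does not involve $R$:
$$\operatorname{dist}(\mathbf u_1,\operatorname{span}\{\mathbf v_i\})\ge(h/2)^{N+1}/K.\tag{3.6}$$
This uses the fact that the polynomial $z^{N+1}$ annihilates $S$. The next lemma supplies a polynomial of much lower degree that plays a similar role within one outer step. Put $\Gamma=1+\log(1/\gamma)$.

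**LEMMA 3.2.** *Let $\mathbf q_1,\dots,\mathbf q_M$ span an $S$-invariant subspace $\mathcal X$ of $\mathcal K$. Assume that $\|\mathbf q_i\|^2\le2$ and that each $\mathbf q_i$ is at distance at least $\gamma$ from the span of its predecessors. For every $\Lambda>0$, there is a monic polynomial $\chi$ of degree $m\le\Gamma M/\Lambda$, with all roots in the closed unit disk, such that*
$$|\alpha(\chi(S)\mathbf x)|\le4^m\sqrt M\,e^\Lambda\|\mathbf x\|\qquad(\mathbf x\in\mathcal X)$$
*for every linear functional $\alpha$ on $\mathcal X$ that satisfies $|\alpha(S^\nu\mathbf q_i)|\le1$ for all $i$ and all $\nu\ge0$.*

*Proof.* For $M=0$, take $\chi=1$. Otherwise let $W=[\mathbf q_1,\dots,\mathbf q_M]$ have singular values $\sigma_i$, of which $m$ are smaller than $e^{-\Lambda}$. The assumptions give $\det(W^*W)\ge\gamma^{2M}$ and $\sum\sigma_i^2\le2M$. Using $\sigma_i^2\le\exp(\sigma_i^2)$ for the other singular values, we obtain
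$$\gamma^{2M}\le e^{-2\Lambda m}e^{2M}.$$
Hence $m\le\Gamma M/\Lambda$.

Let $\Pi$ be the orthogonal projector in $\mathcal X$ onto the span of the $m$ corresponding left singular vectors. Let $S_0$ be the restriction of $\Pi S$ to this span, and let $\chi$ be its characteristic polynomial, with $\chi=1$ if $m=0$. Since $\|S_0\|\le1$, the roots of $\chi$ lie in the closed unit disk. The moduli of its coefficients therefore sum to at most $2^m$.

For $\mathbf y\in\mathcal X$, one has $(I-\Pi)\mathbf y=W\mathbf b$ with $\|\mathbf b\|\le e^\Lambda\|\mathbf y\|$. Thus
$$|\alpha(S^\nu(I-\Pi)\mathbf y)|\le\sqrt M\,e^\Lambda\|\mathbf y\|\qquad(\nu\ge0).\tag{3.7}$$
On $\mathcal X$, we have the telescoping identity
$$S^\nu=S_0^\nu\Pi+S^\nu(I-\Pi)+\sum_{l=0}^{\nu-1}S^{\nu-1-l}(I-\Pi)SS_0^l\Pi.$$
Combine these identities with the coefficients of $\chi$. The first terms sum to $\chi(S_0)\Pi=0$, and (3.7) applies to each of the others. The result follows from $(m+1)2^m\le4^m$. $\square$

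**One outer step.** We construct $B_j=B_0+F_j$ for $j=0,1,\dots$, with $F_0=0$. Let $\mathbf v_0,\dots,\mathbf v_{i_j}$ be the vectors produced by the first $j$ outer steps on $B_j$. Let $V_j$ be their span, and put
$$d_j=\operatorname{dist}(\mathbf u_1(B_j),V_j).$$
We maintain the following property.

$(\mathrm P_j)$ The matrix $F_j$ is positive semidefinite, $\|F_j\|\le5hj/N$, and $F_j\mathbf u_0=0$. Its range lies in the span of $\mathbf o$ and of chains $0,\dots,i_j$ in copies $1,\dots,j$.

There are at most $N$ outer steps, so $(\mathrm P_j)$ implies that $B_j$ is admissible. By (3.6), $d_j>0$.

**LEMMA 3.3.** *Assume $(\mathrm P_j)$, and suppose that the method does not stop after $j$ steps on $B_j$. Put*
$$d=\frac{d_j}{\sqrt{N+1}},\qquad\delta=\frac{h^2d^2}{8N^4}.$$
*For every $\Lambda>0$, there is a matrix $B_{j+1}$ satisfying $(\mathrm P_{j+1})$, on which the first $j$ steps are unchanged, such that*
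$$d_{j+1}\ge\frac{d\,e^{-\Lambda}}{7(N+1)K}\Big(\frac{\delta}{16}\Big)^{\Gamma N/\Lambda}.\tag{3.8}$$

*Proof.* The words old and new refer to step $j+1$. We apply them to chains as well as to indices.

*Step 1: moving the eigenvalue.* Let $Q$ be the orthogonal projector onto the span of $\mathbf o$ and of the old chains in copies $1,\dots,j+1$. The subspace in $(\mathrm P_j)$ is invariant under $B_j$, and $B_j$ has norm less than $1$ on its orthogonal complement. Thus $\mathbf u_1=\mathbf u_1(B_j)$ belongs to that subspace.

A vector $\mathbf v\in V_j$ involves only $\mathbf o$ and old chains. By the proof of (3.4), it has equal components in copies $j+1,\dots,N+1$, where $\mathbf u_1$ vanishes. Hence
$$\|\mathbf v-\mathbf u_1\|^2\le(N+1)\|Q\mathbf v-\mathbf u_1\|^2,$$
and $\operatorname{dist}(\mathbf u_1,QV_j)\ge d$. Let $\mathbf w$ be the normalized component of $\mathbf u_1$ orthogonal to $QV_j$. Then $Q\mathbf w=\mathbf w$, so $\mathbf w\perp V_j$. Also $|(\mathbf w,\mathbf u_1)|\ge d$.

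Consider
$$B(\tau)=B_j+\tau\mathbf w\mathbf w^*,\qquad0\le\tau\le5h/N.$$
These matrices agree on $V_j$. The first $j$ steps, and the choices made at the start of step $j+1$, are therefore independent of $\tau$. Each $B(\tau)$ satisfies $(\mathrm P_{j+1})$.

The largest eigenvalue $\mu(\tau)$ is simple and is a convex function of $\tau$. Consequently,
$$|(\mathbf w,\mathbf u_1(\tau))|^2=\mu'(\tau)\ge\mu'(0)\ge d^2.\tag{3.9}$$
By (3.3), $|d\zeta/d\mu|\ge\zeta^2/h\ge h/4$. Thus $\zeta(\tau)$ is monotone and
$$|\zeta'(\tau)|\ge hd^2/4.\tag{3.10}$$

*Step 2: keeping the error sizes nearly constant.* Let $\mathbf v_i^\circ(\tau)$ be the component of $\mathbf v_i(\tau)$ on $\mathbf o$ and on the old chains of all copies. For new $i$,
$$\mathbf v_i(\tau)=\mathbf v_i^\circ(\tau)+J\sum_{i_j<k\le i}\gamma D_k(\tau)\mathbf r_{ik},\tag{3.11}$$
where $\mathbf r_{ik}$ lies in chain $k$ and is given by
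$$\mathbf r_{kk}=\mathbf e_{k,0},\qquad\mathbf r_{ik}=\sum_{k\le l<i}(a_{il}I+b_{il}H)\mathbf r_{lk}\quad(i>k).$$
By Definition 2.1(a), the $\mathbf r_{ik}$ do not depend on $\tau$. The sum in (3.11) is also the component of $\mathbf p_i(\tau)$ on the new chains.

We claim that $\mathbf v_i^\circ(\tau)$ is a polynomial in $\tau$ of degree at most $i-i_j$. Indeed,
$$\mathbf v_i^\circ=\sum_{l<i}(a_{il}I+b_{il}B(\tau))\mathbf v_l^\circ.$$
The coefficients for new $l$ are constant. Those for old $l$ are affine in $(\mathbf v_k,\mathbf v_{k'}^\circ)$ and $(B_j\mathbf v_k,\mathbf v_{k'}^\circ)$, with $k$ old and $k'<i$ new. The claim follows by induction. Since
$$D_i^2=\|\mathbf v_i^\circ\|^2+\gamma^2\sum_{i_j<k<i}D_k^2\|\mathbf r_{ik}\|^2,$$
each $D_i^2$ is a real polynomial in $\tau$ of degree at most $2N$.

Let $\mathcal I$ be the set of new indices for which this polynomial is not identically zero. For the other new indices, $\mathbf v_i=0$, and hence $\mathbf p_i=0$ by (3.4).

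The polynomials $D_i^2$, $i\in\mathcal I$, have at most $2N^2$ complex roots in total. Divide $[0,5h/N]$ into $2N^2+1$ equal parts. The interior of one part contains the real part of no root. Its midpoint $\tau_0$ is at distance at least $r=h/(2N^3)$ from every root and from both ends of the part.

Let $\mathcal T$ be the interval $|\tau-\tau_0|\le r/(2N)$. On $\mathcal T$, factorization shows that $D_i^2(\tau)/D_i^2(\tau_0)$ lies between $(1-\frac1{2N})^{2N}\ge\frac14$ and $(1+\frac1{2N})^{2N}\le4$. Therefore
$$\tfrac12\le D_i(\tau)/D_i(\tau_0)\le2\qquad(\tau\in\mathcal T,\ i\in\mathcal I).\tag{3.12}$$
By (3.10), the interval $\zeta(\mathcal T)$ has length at least $\delta$.

*Step 3: choosing the eigenvalue.* For $i\in\mathcal I$, put
$$\mathbf q_i=D_i(\tau_0)^{-1}\sum_{i_j<k\le i}\gamma D_k(\tau_0)\mathbf r_{ik}.$$
Since $\|\mathbf v_i\|^2=(1+\gamma^2)D_i^2$, (3.11) gives $\|\mathbf q_i\|^2\le2$. The component of $\mathbf q_i$ along $\mathbf e_{i,0}$ is $\gamma$, whereas its predecessors vanish on chain $i$. The span $\mathcal X$ of the $\mathbf q_i$ is the projection of $\operatorname{span}\{\mathbf p_i(\tau_0)\}$ onto the new chains. This projection commutes with $S$, so $\mathcal X$ is $S$-invariant.

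Lemma 3.2 now provides a polynomial $\chi$ of degree $m\le\Gamma N/\Lambda$, which does not depend on $\tau$. By Chebyshev's extremal property, a monic polynomial of degree $m$ has modulus at least $(\delta/4)^m$ somewhere on any real interval of length $\delta$. We can thus fix $\tau\in\mathcal T$ with
$$|\chi(\zeta(\tau))|\ge(\delta/4)^m.\tag{3.13}$$
Set $B_{j+1}=B(\tau)$. From now on, $\Phi$, $\zeta$, $\mathbf u_1$, $\mathbf v_i$, and $\mathbf p_i$ refer to this matrix.

*Step 4: bounding the distance.* Let $\mathcal F=\operatorname{span}\{\mathbf p_0,\dots,\mathbf p_{i_{j+1}}\}$. Let $\Theta$ multiply chain $k$ by $D_k(\tau_0)/D_k(\tau)$ if $k\in\mathcal I$, and by zero otherwise. Then $\Theta$ commutes with $S$, and $\|\Theta\|\le2$. Moreover, $\Theta\mathbf p_i=D_i(\tau_0)\mathbf q_i$ for $i\in\mathcal I$, and $\Theta\mathbf p_i=0$ for the other indices.

Define $\alpha$ on $\mathcal X$ by $\alpha(\mathbf q_i)=(\mathbf w,\mathbf v_i)/D_i(\tau_0)$. Since $\mathbf w$ is orthogonal to the old vectors,
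$$\alpha(\Theta\mathbf f)=(\mathbf w,\Phi\mathbf f)\tag{3.14}$$
holds for each $\mathbf f=\mathbf p_i$, and hence on $\mathcal F$. As $\mathcal F$ is $S$-invariant, (3.14), (3.5) with $t=0$, and (3.12) give
$$|\alpha(S^\nu\mathbf q_i)|=\frac{|(\mathbf w,\Phi S^\nu\mathbf p_i)|}{D_i(\tau_0)}\le\frac{K\|\mathbf v_i\|}{D_i(\tau_0)}\le3K.$$

Choose $\mathbf f\in\mathcal F$ with $\|\Phi\mathbf f-\mathbf u_1\|=d_{j+1}$. Apply Lemma 3.2 to $\alpha/(3K)$ and $\mathbf x=\Theta\mathbf f$. With (3.4) and (3.14), this yields
$$|(\mathbf w,\Phi\chi(S)\mathbf f)|\le6(N+1)K\,4^me^\Lambda d_{j+1}.$$
On the other hand, (3.5) with $t=1$ gives
$$|(\mathbf w,\Phi\chi(S)\mathbf f)-\chi(\zeta)(\mathbf w,\mathbf u_1)|\le2^mKd_{j+1}.$$
Combining these inequalities with (3.9) and (3.13), we obtain
$$d\,(\delta/4)^m\le7(N+1)K\,4^me^\Lambda d_{j+1}.$$
Since $\delta<1$ and $m\le\Gamma N/\Lambda$, this proves (3.8). $\square$

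*Proof of Theorem 2.2(i).* Put $\ell_j=\log(1/d_j)+L_0+\log N$. Below, $C_1,C_2,C_3\ge1$ depend only on $\gamma$ and $g$.

We have $\log K=O(L_0+\log N)$ and $\log(16/\delta)=O(\ell_j)$, with constants depending only on $g$. Thus (3.8) implies
$$\ell_{j+1}\le\Lambda+C_1(1+N/\Lambda)\ell_j.$$
By (3.6) and $L_0\le N$, we also have $\ell_j\le C_2N$. The choice $\Lambda=\sqrt{N\ell_j}$ therefore gives
$$\ell_{j+1}\le C_3\sqrt{N\ell_j},\qquad\text{whence}\qquad\ell_j\le C_3^2N(\ell_0/N)^{2^{-j}}.$$
Here $\ell_0=O(L_0+\log N)$, because $d_0=s/\sqrt{1+s^2}$.

For some $j\le R$, the method stops after $j$ steps on $B_j$. By (2.2), every nonzero vector in $V_j$ has error at least $gd_j^2$, so $L\le2\ell_j+\log(1/g)$. Finally, $x=(L_0+\log N)/N$ is at most $2$, so $x^{2^{-j}}\le2x^{2^{-R}}$. This proves (i). $\square$

The constructed pencil has dimension $1+(N+1)^3$. It is real if the method uses real coefficients on real data.

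## 4. Convergence with a frozen Rayleigh quotient

If the shift is fixed at distance $O(\varepsilon)$ from $\lambda_1$, the shifted residual of a normalized vector cannot tend to zero, and neither can the solver errors. We lower this floor by coupling $m$ vectors through a Jordan block. The coupled operator has one singular value that is exponentially small in $m$, while all the others stay bounded away from zero.

**LEMMA 4.1.** *There is $C_0\ge1$, depending only on $\gamma$ and $g$, with the following property. Assume (2.1), let $m\ge1$ be an integer, and let $\mathbf u$ be given with a known bound $\operatorname{err}(\mathbf u)\le\varepsilon\le g^3/1024$. Then one outer step with at most $C_0m^2\log(1/\varepsilon)$ solves produces a vector with error at most $\varepsilon^m$. The step uses only the Rayleigh quotient of $\mathbf u$.*

*Proof.* All norms and adjoints refer to the $A$-inner product, extended to $m$-tuples by summation. Let $\theta$ be the Rayleigh quotient of $\mathbf u$. The operator $T=I-\theta A^{-1}B$ is self-adjoint, and its eigenvalues $t_i=1-\theta/\lambda_i$ satisfy
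$$|t_1|\le2\varepsilon,\qquad g-\varepsilon\le t_i<1\quad(i\ge2).$$
For $Y=(\mathbf y_1,\dots,\mathbf y_m)$, with $\mathbf y_0=\mathbf y_{m+1}=0$, define
$$(GY)_k=T\mathbf y_k-\tfrac g2\mathbf y_{k+1},\qquad\text{so that}\qquad(G^*Y)_k=T\mathbf y_k-\tfrac g2\mathbf y_{k-1}.$$

In an eigenbasis of $T$, the operator $G$ is a direct sum of $m\times m$ bidiagonal blocks, with diagonal $t_i$ and superdiagonal $-g/2$. Hence $\|G\|\le3/2$. For $i\ge2$, all singular values of the block are at least $t_i-g/2\ge g/4$. For $i=1$, all but one are at least $g/2-|t_1|\ge g/4$.

Let $\sigma$ be the remaining singular value. Testing the first block with the vector $((2t_1/g)^{k-1})_{k=1}^m$ gives $\sigma\le(g/2)(2|t_1|/g)^m$. Since $2|t_1|/g\le\sqrt\varepsilon/8$, we obtain
$$\sigma\le\varepsilon^{m/2}/16,\qquad\sigma\le2\varepsilon\le\rho/4,\qquad\text{where}\quad\rho=g^2/72.\tag{4.1}$$
The corresponding unit right singular vector has the form $Y_*=(\xi_1\mathbf u_1,\dots,\xi_m\mathbf u_1)$.

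Start from $Y=(\mathbf u,0,\dots,0)$ and iterate
$$Y\leftarrow Y-\tfrac49G^*(GY).\tag{4.2}$$
Each component of a product by $G$ or $G^*$ has the form of $\mathbf z$ in (2.4). We compute it to relative accuracy $\eta=\rho/3$ with $\lceil\log\eta/\log\gamma\rceil$ solves. The resulting error in (4.2) has norm at most
$$\tfrac49\cdot\tfrac32\,\eta(2+\eta)\|GY\|\le2\eta\|GY\|.$$

Write $Y=aY_*+Y_\perp$ with $Y_\perp\perp Y_*$, and put $b=\|Y_\perp\|$ and $r=b/|a|$. The error is then at most $\rho(\sigma|a|+b)$. The exact iteration contracts $Y_\perp$ by a factor at most $1-2\rho$. The next iterate therefore satisfies
$$b'\le(1-\rho)b+\rho\sigma|a|,\qquad|a'|\ge(1-\sigma)|a|-\rho b.$$
If $r\le1/4$, then (4.1) gives $|a'|\ge(1-\rho/2)|a|$, and hence
$$r'\le(1-\rho/2)\,r+(\rho/2)\,4\sigma.\tag{4.3}$$
In particular, $r'\le1/4$.

To check the initial condition, assume for the analysis that $\|\mathbf u\|_A=1$. By (2.2),
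$$\|GY\|=\|T\mathbf u\|_A\le2\varepsilon+\sqrt{\varepsilon/g}\le g/30.$$
Thus initially $b\le(4/g)\|GY\|\le2/15$. It follows that $r\le1/4$ and $|\xi_1|\ge|a|\ge1/2$.

After $\lceil m\log(1/\varepsilon)/\rho\rceil$ iterations, (4.1) and (4.3) give $r\le\varepsilon^{m/2}/2$. The sine of the angle between $\mathbf y_1$ and $\mathbf u_1$ is then at most $r/|\xi_1|\le\varepsilon^{m/2}$. By (2.2), $\operatorname{err}(\mathbf y_1)\le\varepsilon^m$. Each iteration uses $2m\lceil\log\eta/\log\gamma\rceil$ solves, which gives the stated cost. $\square$

*Proof of Theorem 2.2(ii).* Give step $j$ the budget $N_j=2^{j-R-1}N$, for $j=1,\dots,R$. These budgets sum to less than $N$. If the error before step $j$ is at most $e^{-L_{j-1}}$, put
$$m_j=\Big\lfloor\sqrt{N_j/(C_0L_{j-1})}\Big\rfloor.$$
If $m_j\ge1$, apply Lemma 4.1 and set $L_j=m_jL_{j-1}$. Otherwise omit the step and set $L_j=L_{j-1}$. In both cases, $L_j\ge\sqrt{N_jL_{j-1}/(4C_0)}$. Hence
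$$\begin{aligned}
\log L_R&\ge2^{-R}\log L_0+\sum_{i=1}^R2^{-i}\log\frac{2^{-i}N}{4C_0}\\
&\ge2^{-R}\log L_0+(1-2^{-R})\log N-\log(16C_0).
\end{aligned}$$
This proves (ii) with $c=1/(16C_0)$. $\square$

## 5. Consequences for the JD method

Let $\mathbf u$ be a combination of old vectors chosen at the start of an outer step, with $\|\mathbf u\|_B=1$ and Rayleigh quotient $\theta$. Put $P=I-\mathbf u(B\mathbf u)^*$, and consider
$$P^*(A-\theta B)P\,\mathbf t=P^*(A\mathbf x+B\mathbf y),\qquad\mathbf t\perp B\mathbf u.\tag{5.1}$$
The JD correction equation corresponds to $\mathbf x=-\mathbf u$ and $\mathbf y=\theta\mathbf u$. More generally, $\mathbf x$ and $\mathbf y$ may be any combinations permitted by Definition 2.1.

**LEMMA 5.1.** *Assume (2.1) and $\operatorname{err}(\mathbf u)\le g/4$, and let $0<\gamma'<1$. Within one outer step, (5.1) can be solved to relative accuracy $\gamma'$ in the norm $\|\cdot\|_{A-\theta B}$ using $O(1+\log(1/\gamma'))$ $\gamma$-solves. The constant depends only on $\gamma$ and $g$.*

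*Proof.* We have $\theta\le(1+g/3)\lambda_1$ and $\lambda_2\ge(1+g)\lambda_1$. By [7, Lemma 3.1], every $\mathbf e\perp B\mathbf u$ satisfies
$$(\mathbf e,(A-\theta B)\mathbf e)\ge(\lambda_1+\lambda_2-2\theta)\|\mathbf e\|_B^2\ge\tfrac13g\lambda_1\|\mathbf e\|_B^2.$$
Hence $\|\mathbf e\|_A^2\le(5/g)\|\mathbf e\|_{A-\theta B}^2$. Moreover, for every $\mathbf v$,
$$\|P\mathbf v\|_A^2\le(1+\sqrt{\theta/\lambda_1})^2\|\mathbf v\|_A^2\le5\|\mathbf v\|_A^2.$$

Start from $\mathbf t=0$. Let $A\mathbf z$ be the current residual of (5.1), let $\mathbf v$ be a $\gamma$-solve for $\mathbf z$, and update $\mathbf t\leftarrow\mathbf t+\frac15P\mathbf v$. The projectors only add multiples of $\mathbf u$ and $B\mathbf u$, with coefficients allowed by Definition 2.1(b).

Let $\mathbf e$ be the exact solution minus $\mathbf t$, and put $E=\|\mathbf e\|_{A-\theta B}^2$. The update decreases $E$ by at least
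$$\tfrac15\big(2\operatorname{Re}(\mathbf v,A\mathbf z)-\|\mathbf v\|_A^2\big)\ge\tfrac15(1-\gamma^2)\|\mathbf z\|_A^2.$$
Also, $E=(\mathbf e,A\mathbf z)\le\sqrt{5E/g}\,\|\mathbf z\|_A$. Each update thus multiplies $E$ by at most $1-g(1-\gamma^2)/25$. $\square$

Consider now a deterministic scheme that, in each of at most $R$ outer steps, solves one or several equations (5.1) with $\operatorname{err}(\mathbf u)\le g/4$. Suppose that the tolerances $\gamma_k'$ are chosen at the start of the step, and that the scheme must reach accuracy $e^{-L}$ for all errors within these tolerances, as in (2.3). Lemma 5.1 provides one possible inner solver. The lower bound in (2.5) therefore applies, up to a constant, to the worst-case value of
$$\sum_k\big(1+\log(1/\gamma_k')\big).$$
For a fixed condition number greater than one, this sum is proportional to the inner iteration count given by the conjugate gradient bound [7, (4.4)]. Since Theorem 2.2(i) concerns the whole computed subspace, Rayleigh–Ritz extraction does not change the conclusion.

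**Comparison.** For fixed $\gamma$, $g$, and sufficiently small $\varepsilon_0$, the following numbers of outer steps go with a total cost $O(L)$.

| Method | Outer steps |
|---|---|
| Preconditioned inverse iteration [4] | $O(L)$ |
| Inexact RQI or JD [7] | $\log_3L+O(1)$ |
| Iteration (4.2) | $\log_2\log L+O(1)$ |
| Any method of Definition 2.1 | at least $\log_2\log L-O(1)$ |

The constants in section 4 are large. That iteration shows that the lower bound is sharp, and we do not propose it as a replacement for JD at ordinary precision.

The lower bound relies on solver errors that may change from one call to the next. It does not cover methods that exploit a fixed linear preconditioner, randomized methods, or polynomial filters that use exact products with $A$ as new vectors. For fixed $R$, the factor $(\log L)^{1/(2^R-1)}$ between the two sides of (2.5) also remains open. It comes from the restriction to a short interval in (3.12), and it does not affect the threshold $\log_2\log L$.
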